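# Optimal Parameter-Free Bandits under Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms with logarithmic regret usually need a bound on the scale or the tails of the rewards. Symmetry can replace this knowledge, but the existing parameter-free guarantee for heavy-tailed symmetric rewards is $O(\log^2T)$, and the optimal regret has not been determined. We propose an anytime, parameter-free UCB algorithm that uses only the signs and ranks of the rewards around each candidate center. It attains the Burnetas–Katehakis lower bound, with its exact constant, whenever the suboptimal reward laws have no singular continuous part. For the remaining laws it does so at all but countably many values of the best location, and no policy can remove every exception. Symmetric arms need no moments, and only the optimal arms need to be symmetric. In finite time, the algorithm adapts to unknown heavy tails. For every symmetric log-concave noise, its regret is within a factor $O(\log^2T)$ of the minimax regret with known noise.

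## 1 Introduction

How much a learner should explore depends on how misleading a short run of rewards can be. Upper confidence bound (UCB) algorithms normally receive this information as an input, such as a range, a variance proxy or a moment bound (Bubeck et al., 2013). The input cannot simply be estimated. Without it, logarithmic regret is impossible in general (Ashutosh et al., 2021; Hadiji and Stoltz, 2023), and the known-parameter rates for heavy tails are lost (Genalti et al., 2024). Genalti and Metelli (2025) asked what can be achieved without it and which assumptions restore those rates. The assumption-free tradeoff is studied by Genalti and Metelli (2026).

Symmetry is a natural candidate assumption, since it involves no numerical parameter. Hao et al. (2019) calibrate a UCB by random sign flips, with a correction that needs a known tail bound. Khorasani and Weyer (2023) give a scale-free method and analyze it for light tails. Zhong et al. (2021) and Dorn et al. (2024) allow very heavy symmetric tails but use tail parameters. The closest result is that of Tamás et al. (2024), whose parameter-free policy has $O(\log^2T)$ regret for symmetric arms with a moment of order above one. As far as we know, the following question has remained open: *what is the optimal regret when symmetry is all that is known, and can one policy attain it?*

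We answer it with an algorithm called Sign-Scan UCB. For each candidate center, it sorts the rewards by distance from that center and searches for blocks with unbalanced signs. At the true center the signs are fair coin flips, which gives a finite-sample guarantee. At a wrong center, the search finds asymptotically all the available evidence.

Our analysis has three parts. First, the algorithm attains the exact asymptotic constant for continuous rewards with a density, discrete rewards and their mixtures. Second, a singular continuous example shows that the lower bound cannot be attained on every symmetric instance. Third, finite-time bounds show adaptation to the scale, the tails and the shape of the noise.

Exact constants are known for bounded rewards (Honda and Takemura, 2010) and for classes with known moment bounds (Agrawal et al., 2021; Panda and Agrawal, 2026). These methods evaluate an information projection at the empirical law, which fails for the symmetric class (Remark 1). Our statistic is related to the symmetry test of Einmahl and McKeague (2003) and to the mirrored-interval tests of Compton and Valiant (2025). It combines many intervals and pays for each one, as in universal coding of piecewise stationary sequences (Willems, 1996).

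Section 2 constructs the algorithm and Section 3 states its guarantees. The supplement contains all proofs.

**Notations.** Logarithms are natural, and $L_T=\log(T+2)$. For a law $P$ on $\mathbb R$ and $X\sim P$, let $P^\theta$ be the law of $2\theta-X$. We call $P$ symmetric about $\theta$ if $P=P^\theta$. The empirical law of the first $n$ observations is $\widehat P_n$. Intervals may be empty, unbounded or single points.

## 2 Sign-Scan UCB

**Problem setup.** There are $K\ge2$ arms. Successive pulls of arm $k$ reveal an i.i.d. sequence with law $P_k$, independently across arms. The *location* $\mu_k$ is the center of $P_k$ if $P_k$ is symmetric. Otherwise it is the mean, which is then assumed to exist. Put $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and label the arms so that arm 1 is optimal. If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the regret is
$$R(T)=\sum_k\Delta_k\,\mathbb EN_k(T).$$

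Let $\mathcal E_{\rm all}$ be the class of instances in which every arm is symmetric. Let $\mathcal E_{\rm opt}$ be the larger class in which every optimal arm is symmetric. A policy is *consistent* on a class if $R(T)=o(T^a)$ for every $a>0$ and every instance in it.

**The asymptotic benchmark.** Define
$$J(P,\theta)=\mathrm{KL}\big(P\,\|\,\bar P\big)\in[0,\log2],\qquad \bar P=\tfrac12(P+P^\theta).$$
If $Q$ is symmetric about $\theta$, then $\mathrm{KL}(P\|Q)=J(P,\theta)+\mathrm{KL}(\bar P\|Q)$. So $J$ is the divergence from $P$ to the laws symmetric about $\theta$, a known fact in symmetry testing (see Larsson et al., 2025). Set
$$D(P,\mu)=\inf_{\theta>\mu}J(P,\theta),\qquad D^-(P,\mu)=\inf_{\theta\ge\mu}J(P,\theta).$$
The bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996) takes the following form.

**Proposition 1.** *Let a policy be consistent on $\mathcal E_{\rm all}$ or on $\mathcal E_{\rm opt}$. For every instance in that class, every suboptimal arm $k$ and every $\eta\in(0,1)$,*
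$$\mathbb P\Big(N_k(T)\le\frac{(1-\eta)\log T}{D(P_k,\mu^*)}\Big)\to0 .$$
*In particular, $\liminf_T\mathbb EN_k(T)/\log T\ge1/D(P_k,\mu^*)$.*

### 2.1 Evidence Based on Signs

For $a,b\ge0$, with zero terms omitted, let
$$h(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.$$
For a finite family $\mathcal I$ of disjoint intervals in $(0,\infty)$, define
$$h_{\mathcal I}(P,\theta)=\sum_{I\in\mathcal I}h\big(P(\theta+I),P(\theta-I)\big).$$
This measures the imbalance between mirrored intervals around $\theta$. With at most $m$ intervals, the available evidence is
$$J_m(P,\theta)=\sup_{|\mathcal I|\le m}h_{\mathcal I}(P,\theta),\qquad D_m(P,\nu)=\inf_{\theta>\nu}J_m(P,\theta).$$
As $m$ grows, $J_m$ increases to $J$ (Section C.2).

**Remark 1.** The plug-in quantity $J(\widehat P_n,\theta)$ is uninformative. If $P$ has no atoms, the averages $(X_i+X_j)/2$, $i\le j$, are almost surely distinct. Hence $J(\widehat P_n,\theta)\ge(1-2/n)\log2$ for every $\theta$, including the true center.

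### 2.2 Complexity Correction

We prevent this overfitting by charging for each interval:
$$S_n(\theta)=\max_{m\ge1}\Big\{nJ_m(\widehat P_n,\theta)-5m\log(n+1)\Big\}.\tag{1}$$

**Theorem 1 (Non-asymptotic validity).** *If $P$ is symmetric about $\mu$, then for all $x\ge0$,*
$$\mathbb P\big(\exists n\ge1:\ S_n(\mu)>x\big)\le e^{-x}.$$

The next lemma shows that the correction leaves the leading constant intact. It does not require symmetry.

**Lemma 1 (Power).** *For every $P$ and $n\ge1$ there is an event $\mathcal G_n$, of probability at least $1-16(n+1)^{-3}$, on which the following holds for all $\theta$, $m\ge1$ and $x\ge0$:*
$$S_n(\theta)\le x\quad\Longrightarrow\quad nJ_m(P,\theta)\le\Big(\sqrt x+15\sqrt{m\log(n+1)}\Big)^2 .$$

### 2.3 Main Algorithm: Sign-Scan UCB

Let $S_{k,n}$ be the statistic (1) for the first $n$ rewards of arm $k$.

> **Algorithm 1: Sign-Scan UCB.** For $t=1,2,\dots$:
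>
> 1. Set $x_t=\log\big((t+2)\log^2(t+2)\big)$.
> 2. For each arm, compute $U_k(t)=\sup\{\theta:\ S_{k,N_k(t-1)}(\theta)\le x_t\}$. Use $\sup\emptyset=-\infty$, and give unpulled arms the index $+\infty$.
> 3. Pull an arm $I_t$ with the largest index. Break ties by the larger number of pulls, then by the smaller label.

The algorithm has no inputs and is invariant under a common increasing affine transformation of the rewards. The tie rule is used to obtain the exact constant for discrete rewards.

The index is computable in polynomial time. The function $S_n$ depends only on the signs of $X_i-\theta$ and the ordering of $|X_i-\theta|$. It is therefore constant between consecutive averages $(X_i+X_j)/2$. For each of the $O(n^2)$ resulting cases, dynamic programming over the sorted distances evaluates (1) in $O(n^2)$ operations.

## 3 Regret Analysis

### 3.1 Asymptotic Optimality

We start from a finite-time bound with leading constant one.

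**Theorem 2.** *Run Algorithm 1 on an instance in $\mathcal E_{\rm opt}$, and let $k$ be suboptimal. Take any $m\ge1$ and $\nu<\mu^*$ with $\kappa=D_m(P_k,\nu)>0$, and put $\ell=\log(1+\min\{T,270mL_T/\kappa\})$. Then*
$$\mathbb EN_k(T)\le\frac{(\sqrt{x_T}+15\sqrt{m\ell})^2}{\kappa}+6\le\frac{270\,mL_T}{\kappa}+6 .$$

For fixed $m$ and $\kappa$ we have $\ell=O(\log\log T)$, so the first bound is $(1+o(1))\log T/\kappa$. It remains to approximate $J$ by $J_m$ over all candidate centers at once.

**Lemma 2 (Approximation).** *Let $P$ be any law and $\mu\in\mathbb R$.*

1. *$D^-(P,\mu)>0$ unless $P$ is symmetric about some $\theta\ge\mu$.*
2. *If $c<D^-(P,\mu)$, then $D_m(P,\nu)\ge c$ for some $m$ and some $\nu<\mu$.*
3. *If $P$ has no singular continuous part and $c<D(P,\mu)$, then $D_m(P,\mu)\ge c$ for some $m$.*

**Theorem 3 (Exact constant).** *On every instance in $\mathcal E_{\rm opt}$, Algorithm 1 satisfies, for each suboptimal arm $k$,*
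$$\limsup_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\le\frac1{D^-(P_k,\mu^*)}<\infty.\tag{2}$$
*If $P_k$ has no singular continuous part, then*
$$\lim_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}=\frac1{D(P_k,\mu^*)}.\tag{3}$$
*For arbitrary $P_k$, (3) holds whenever $\mu^*$ lies outside a countable set determined by $P_k$.*

Some exception to (3) is necessary.

**Theorem 4.** *For every two-armed policy consistent on $\mathcal E_{\rm all}$, there is an instance with bounded symmetric rewards such that*
$$\limsup_{T\to\infty}\frac{\mathbb EN_2(T)}{\log T}\ge\frac1{D^-(P_2,\mu^*)}=\frac2{D(P_2,\mu^*)} .$$

**Remark 2.** For a smooth symmetric density with center $\mu$ and Fisher information $\mathcal F$, the usual local expansion gives $J(P,\mu+\Delta)\approx\mathcal F\Delta^2/2$. This agrees with the known-noise divergence at small gaps. At large gaps, not knowing the noise has a price. Since $J\le\log2$, every arm needs at least $(1-o(1))\log_2T$ pulls.

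### 3.2 Adaptation to Tails and Shape

We next give problem-dependent and problem-independent bounds at every horizon. The algorithm knows none of the parameters that appear in them.

**Theorem 5.** *Consider an instance in $\mathcal E_{\rm opt}$ that satisfies one of the following conditions.*

1. *Every suboptimal arm is symmetric, and $P_k([\mu_k-\sigma,\mu_k+\sigma])\ge1/2$. In this case put $q=2$.*
2. *Every suboptimal arm has $\mathbb E_{P_k}|X-\mu_k|^p\le\sigma^p$, where $p\in(1,2)$. In this case put $q=p/(p-1)$.*

*Then, for a constant $C_q$ depending only on $q$ and for all $T$, Algorithm 1 satisfies*
$$R(T)\le C_qL_T\sum_{k:\Delta_k>0}\Big(\frac{\sigma^q}{\Delta_k^{q-1}}+\Delta_k\Big),$$
$$R(T)\le C_q\Big(\sigma(KL_T)^{1/q}\,T^{1-1/q}+L_T\sum_k\Delta_k\Big).$$

**Remark 3.** Every instance in $\mathcal E_{\rm all}$ satisfies the first condition for some $\sigma$, including instances with Cauchy noise. Compared with Tamás et al. (2024), this removes one factor of $\log T$ and the moment assumption, and gives the sub-Gaussian dependence on small gaps. By Remark 2, the term $L_T\sum_k\Delta_k$ cannot be dropped from the first bound.

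**Remark 4.** The second condition gives the known-parameter rates of Bubeck et al. (2013), up to that same term. Symmetry of the optimal arms is thus an assumption of the kind sought by Genalti and Metelli (2025), although we do not claim it is the weakest. The dependence on the gap is sharp. For $\Delta<\sigma/4$ and $w=(4\Delta/\sigma)^q$, take $P_1=\delta_0$ and $P_2=(1-w)\delta_\Delta+w\delta_{\Delta-2\Delta/w}$. The condition holds, the gap is $\Delta$, and $D(P_2,0)\le J(P_2,\Delta)=w\log2$.

Some noise laws allow worst-case regret far below $\sqrt T$. For a symmetric density $f$, let $R^*_T(f,W)$ be the minimax regret over $K$-armed instances with densities $f(\cdot-\mu_k)$ and locations $\mu_k\in[0,W]$. The competing policies may depend on $f$, $W$ and $T$.

**Theorem 6.** *There is an absolute constant $C$ such that, for every log-concave density $f$ symmetric about zero, all $K,T,W$, and every such instance, Algorithm 1 satisfies*
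$$R(T)\le C\,L_T^2\,R_T^*(f,W).$$

For example, with uniform noise of width one and $W=1$, the proof gives $R(T)=O(KL_T^2)$ uniformly over the gaps.

## 4 Conclusion

Symmetry of the optimal arms suffices for logarithmic regret without knowledge of scale or tails. One policy attains the exact constant outside a class of exceptions that cannot be removed entirely. Our guarantees require exact symmetry of the optimal arms, and we have not optimized the running time or the logarithmic factors in the problem-independent bounds.

## References

- Agrawal, Juneja and Koolen (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- Arlot, Blanchard and Roquain (2010). Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*
- Ashutosh, Nair, Kagrecha and Jagannathan (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
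- Bubeck, Cesa-Bianchi and Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*.
- Burnetas and Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Compton and Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv.
- Dorn, Katrutsa, Latypov and Pudovikov (2024). Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. arXiv.
- Einmahl and McKeague (2003). Empirical likelihood based hypothesis testing. *Bernoulli*.
- Endres and Schindelin (2003). A new metric for probability distributions. *IEEE Trans. Inf. Theory*.
- Genalti, Marsigli, Gatti and Metelli (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*.
- Genalti and Metelli (2025). Open problem: regret minimization in heavy-tailed bandits with unknown distributional parameters. *COLT*.
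- Genalti and Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Hadiji and Stoltz (2023). Adaptation to the range in $K$-armed bandits. *JMLR*.
- Hao, Abbasi-Yadkori, Wen and Cheng (2019). Bootstrapping upper confidence bound. *NeurIPS*.
- Honda and Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Khorasani and Weyer (2023). Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*.
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Larsson, Ramdas and Ruf (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*
- Panda and Agrawal (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Pensia, Jog and Loh (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*.
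- Tamás, Szentpéteri and Csáji (2024). Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv.
- Willems (1996). Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*.
- Zhong, Huang, Yang and Wang (2021). Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*.

---

# Supplement to "Optimal Parameter-Free Bandits under Symmetry"

Section A proves the lower bounds and Section B the upper bounds. Both use Lemmas 1 and 2, proved in Section C, and the auxiliary facts in Section D.

## A Lower Bounds

### A.1 Proof of Proposition 1

We use the change of measure of Lai and Robbins (1985). Write $D=D(P_k,\mu^*)$, which is positive by Lemma 2. Choose $\theta>\mu^*$ with $(1-\eta)J(P_k,\theta)/D<1-\eta/2$, and let $n=\lfloor(1-\eta)\log T/D\rfloor$.

Replace $P_k$ by $Q=(P_k+P_k^\theta)/2$. The new instance lies in the same class, and arm $k$ is its unique optimal arm. Denote its law by $\mathbb P'$. Consistency and Markov's inequality give $\mathbb P'(N_k(T)\le n)=o(T^{a-1})$ for every $a>0$.

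The event $\{N_k(T)\le n\}$ depends on the rewards of arm $k$ only through the first $n$. Let $\Lambda_n$ be the sum of $\log(dP_k/dQ)$ over those rewards. Then
$$\mathbb P(N_k(T)\le n)\le\mathbb P\big(\Lambda_n>(1-\eta/2)\log T\big)+T^{1-\eta/2}\,\mathbb P'(N_k(T)\le n).$$
The first term vanishes by the law of large numbers. The second vanishes on taking $a=\eta/2$. ∎

### A.2 Proof of Theorem 4

Arm 1 always pays 1. For a law $\Gamma$ on $[-1,1]$ symmetric about zero, let $\Gamma_\tau$ be its translate by $\tau$. Give arm 2 the law $P_\Gamma=(\Gamma_{-1}+\Gamma_1)/2$, which has center zero. Its reflection is $P_\Gamma^\theta=(\Gamma_{2\theta-1}+\Gamma_{2\theta+1})/2$. We use two observations.

- **(a)** Since $\Gamma_1$ is symmetric about 1, convexity of KL gives $J(P_\Gamma,1)\le\frac12\log2$. If $\Gamma$ has a density, then $J(P_\Gamma,\cdot)$ is continuous (Section C.2), so $D(P_\Gamma,1)\le\frac12\log2$.
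- **(b)** If distinct translates of $\Gamma$ are mutually singular, then $J(P_\Gamma,1)=\frac12\log2$ and $J(P_\Gamma,\theta)=\log2$ for all $\theta>1$. Thus $D^-(P_\Gamma,1)=\frac12\log2$ and $D(P_\Gamma,1)=\log2$.

We build a law of type (b) that the policy treats as type (a) along a sequence of horizons.

**Step One: a random law.** Start with $A_0=[0,1]$ and $M_0=1$. Suppose $A_j$ consists of $M_j$ closed intervals of equal length with disjoint interiors. Cut each into $B_j\ge2$ equal cells, giving $M_{j+1}=M_jB_j$ cells. Cut each cell into $V_j$ equal closed pieces, and retain one of them uniformly and independently. The retained pieces form $A_{j+1}$.

Let $\Gamma^{(j)}$ be uniform on $A_j\cup(-A_j)$. To draw from $\Gamma$, descend through the construction, choosing a cell uniformly at each level and moving to its retained piece. Multiply the limit point by an independent fair sign.

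We choose deterministic integers $T_j,B_j,V_j$ recursively, in that order. Given the earlier integers, $A_j$ has finitely many possible values. By (a) and Proposition 1, there is $T_j\ge j+2$ such that the event
$$F_j=\Big\{N_2(T_j)\le\Big(1-\frac1{j+2}\Big)\frac{2\log T_j}{\log2}\Big\}$$
has probability at most $2^{-j}$ under $P_{\Gamma^{(j)}}$, for each of those values. Then choose $B_j$ and $V_j$ so that
$$T_j^2/M_{j+1}\le2^{-j},\qquad V_j\ge5\cdot2^j(2M_{j+1})^4 .$$

**Step Two: the policy explores too much.** Condition on $A_j$ and take $T_j$ draws from $\Gamma$. Their cells are independent and uniform among the $M_{j+1}$ cells, exactly as under $\Gamma^{(j)}$. With probability at least $1-2^{-j}$, the cells are all distinct.

In that case the draws use disjoint sets of later random choices. After averaging over these choices, all subsequent digits of the draws are independent and uniform. So the absolute values of the draws are independent and uniform within their cells, again as under $\Gamma^{(j)}$.

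The averaged law of the $T_j$ draws is therefore within total variation $2^{-j}$ of $(\Gamma^{(j)})^{\otimes T_j}$. Writing $\mathbb P_\Gamma$ for probability in the bandit with arm $P_\Gamma$, we obtain $\mathbb E[\mathbb P_\Gamma(F_j)]\le2^{1-j}$. This is summable, so $\mathbb P_\Gamma(F_j)\to0$ for almost every $\Gamma$. For each such $\Gamma$,
$$\limsup_T\frac{\mathbb E_\Gamma N_2(T)}{\log T}\ge\frac2{\log2}.$$

**Step Three: the translates are singular.** Let $M=M_{j+1}$. Let $z_1,\dots,z_M$ be the midpoints of the pieces of $A_{j+1}$, and $\lambda$ their common length. Given $A_j$, the $z_i$ are independent, and each is uniform on $V_j$ points spaced $\lambda$ apart.

The difference of two of the $2M$ signed midpoints $\pm z_i$ is an integer linear form in $(z_1,\dots,z_M)$. Each nonzero form arises from at most two ordered pairs. Two distinct forms take values within $2\lambda$ of each other with probability at most $5/V_j$. To see this, condition on all variables except one whose coefficients differ. By a union bound, with probability at least $1-2^{-j}$ all distinct forms are more than $2\lambda$ apart.

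On this event, take any $|\tau|>\lambda$. One signed piece meets the $\tau$-translate of another only if their midpoint difference is within $\lambda$ of $\tau$. At most one form has this property, and it is nonzero. So at most two signed pieces meet the $\tau$-translate of $A_{j+1}\cup(-A_{j+1})$.

Put $A=\bigcap_j(A_j\cup(-A_j))$. We have shown that $\Gamma(A+\tau)\le1/M_{j+1}$ for all $|\tau|>\lambda$. By Borel–Cantelli, this holds almost surely for all large $j$. Hence $\Gamma(A+\tau)=0$ for every $\tau\ne0$, while $\Gamma_\tau(A+\tau)=1$. Almost every $\Gamma$ is thus of type (b) and satisfies the conclusion of Step Two. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 1

We use the conditional sign-flip argument, as in Arlot et al. (2010) and Hao et al. (2019). Given the distances $|X_i-\mu|$, $i\le n$, the signs of the nonzero $X_i-\mu$ are independent and fair.

An interval $I\subset(0,\infty)$ selects the index set $\{i:|X_i-\mu|\in I\}$. There are at most $(n+1)^2$ such sets, and they do not depend on the signs. If a set has size $r\ge1$ and contains $Z$ positive signs, its contribution to $n\,h_{\mathcal I}(\widehat P_n,\mu)$ is $h(Z,r-Z)$. Moreover,
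$$\mathbb Ee^{h(Z,r-Z)}=\sum_{z=0}^r\binom rz\Big(\frac zr\Big)^z\Big(1-\frac zr\Big)^{r-z}\le n+1,$$
because every summand is a binomial probability. An empty set contributes zero.

Disjoint intervals use independent signs. Summing over the at most $(n+1)^{2m}$ families of index sets gives
$$\mathbb E\exp\big(nJ_m(\widehat P_n,\mu)\big)\le(n+1)^{3m}.$$
Therefore
$$\sum_{n\ge1}\mathbb Ee^{S_n(\mu)}\le\sum_{n\ge1}\sum_{m\ge1}(n+1)^{-2m}=\sum_{n\ge1}\frac1{n(n+2)}<1 .$$
Markov's inequality and a union bound give the claim. ∎

### B.2 Proof of Theorem 2

**Step One: optimism.** If arm $j$ is optimal, then $U_j(t)<\mu^*$ implies $S_{j,n}(\mu^*)>x_t$ for some $n$. By Theorem 1,
$$\sum_{t\ge1}\mathbb P(U_j(t)<\mu^*)\le\sum_{t\ge1}e^{-x_t}\le\frac1{\log2}<1.5.\tag{4}$$

**Step Two: pulls with a large index.** In this step $\nu$ is any real number with $\kappa=D_m(P_k,\nu)>0$. Suppose that $t\le T$, $I_t=k$ and $U_k(t)>\nu$. Put $n=N_k(t-1)$. If $n\ge1$, some $\theta>\nu$ satisfies $S_{k,n}(\theta)\le x_T$. If the event $\mathcal G_n$ for arm $k$ also holds, Lemma 1 and $x_T\le2L_T$ give
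$$n\kappa\le\Big(\sqrt{x_T}+15\sqrt{m\log(n+1)}\Big)^2\le270\,mL_T.$$
Thus $\log(n+1)\le\ell$, which we substitute back into the first inequality.

Each value of $n$ occurs for at most one pull of arm $k$. The value $n=0$ contributes one pull, and $\sum_n\mathbb P(\mathcal G_n^c)<3.3$. Hence
$$\sum_{t\le T}\mathbb P\big(I_t=k,\ U_k(t)>\nu\big)\le\frac{(\sqrt{x_T}+15\sqrt{m\ell})^2}{\kappa}+4.3.\tag{5}$$

**Step Three: combining the bounds.** Let $\nu<\mu^*$. If $I_t=k$, then either $U_1(t)<\mu^*$ or $U_k(t)\ge\mu^*>\nu$. Adding (4) and (5) proves the first bound. The second follows from $\ell\le L_T$. ∎

### B.3 Proof of Theorem 3

**General laws.** A suboptimal arm is not symmetric about any $\theta\ge\mu^*$, so $D^-(P_k,\mu^*)>0$. Take $0<c<D^-(P_k,\mu^*)$. Lemma 2(2) and Theorem 2 give $\limsup\mathbb EN_k(T)/\log T\le1/c$, which proves (2).

In particular the algorithm is consistent on $\mathcal E_{\rm opt}$, so Proposition 1 supplies the lower bound in (3). For $\nu<\mu$ we have $D(P,\nu)\le D^-(P,\mu)\le D(P,\mu)$. Thus $D^-=D$ at every continuity point of the nondecreasing function $D(P,\cdot)$. This proves (3) outside a countable set.

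**Laws with no singular continuous part.** Take $0<c<D(P_k,\mu^*)$, and choose $m$ by Lemma 2(3). Each pull of arm $k$ falls into at least one of three cases.

1. Some optimal arm has index below $\mu^*$. By (4), this happens at most $1.5K$ times in expectation.
2. $U_k(t)>\mu^*$. By (5) with $\nu=\mu^*$, this accounts for at most $(1+o(1))\log T/c$ pulls in expectation.
3. Arm $k$ and all optimal arms have index exactly $\mu^*$.

We show that the third case has finite expected count. By the tie rule, arm $k$ then has at least as many pulls as every optimal arm. So some suboptimal arm $j$ is a most-pulled arm, and $N_j(t-1)\ge(t-1)/K$.

Put $n_t=\lceil(t-1)/K\rceil-1$ and let $t$ be large. Arm $j$ received its $(n_t+1)$-th pull at a round $s$ with $n_t<s<t$. At that round, either $U_1(s)<\mu^*$ or $U_j(s)\ge\mu^*$.

The first alternative implies $\sup_nS_{1,n}(\mu^*)>x_{n_t}$. For the second, use Lemma 2 to fix $m'$ and $\nu<\mu^*$ with $D_{m'}(P_j,\nu)>0$. On the event $\mathcal G_{n_t}$ for arm $j$, Lemma 1 would give $n_tD_{m'}(P_j,\nu)\le270m'L_t$, which is false for large $t$. Therefore
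$$\mathbb P\big(N_j(t-1)\ge(t-1)/K\big)\le e^{-x_{n_t}}+16(n_t+1)^{-3}$$
for all large $t$. The right side is summable in $t$. Letting $c\uparrow D(P_k,\mu^*)$ proves (3). ∎

### B.4 Proof of Theorem 5

Fix a suboptimal arm, let $X\sim P_k$, and take $\theta=\mu_k+\delta$ with $\delta>0$. For $r\ge0$ write $a(r)=\mathbb P(X>\theta+r)$ and $b(r)=\mathbb P(X<\theta-r)$. Put $\gamma=J_1(P_k,\theta)$. Applying Lemma 3 to the interval $(r,\infty)$ gives
$$|b(r)-a(r)|\le\sqrt{2\gamma\,(a(r)+b(r))}.\tag{6}$$
We claim that under either condition, for some $c_q>0$,
$$\gamma\ge c_q\Big(\frac{\delta}{\sigma+\delta}\Big)^q.\tag{7}$$

Under the first condition, symmetry gives $b(r)-a(r)=\mathbb P(r-\delta<X-\mu_k\le r+\delta)$. At most $\sigma/(2\delta)+3/2$ of the windows with $r=0,2\delta,4\delta,\dots$ are needed to cover $[0,\sigma]$. Since $\mathbb P(0\le X-\mu_k\le\sigma)\ge1/4$, one window has probability at least $\delta/(2\sigma+6\delta)$. Now (6) and $a+b\le1$ give (7) with $c_2=1/72$.

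Under the second condition, put $v=\sigma+\delta$. Markov's inequality gives $a(r)+b(r)\le(v/r)^p$. Also $\delta=\int_0^\infty(b-a)\,dr$, so $\gamma>0$. Split this integral at $\rho=v\gamma^{-1/p}$, using (6) below $\rho$ and $b-a\le a+b$ above it:
$$\delta\le\sqrt{2\gamma}\int_0^\rho(v/r)^{p/2}dr+\int_\rho^\infty(v/r)^pdr=\Big(\frac{2\sqrt2}{2-p}+\frac1{p-1}\Big)v\,\gamma^{1/q}.$$
This proves (7).

**Problem-Dependent Bound.** The right side of (7) is nondecreasing in $\delta$. Theorem 2 with $m=1$ and $\nu=\mu_k+\Delta_k/2$ therefore gives
$$\mathbb EN_k(T)\le C_qL_T\big((\sigma/\Delta_k)^q+1\big).$$
Multiply by $\Delta_k$ and sum.

**Problem-Independent Bound.** The case $\sigma=0$ is already covered. Otherwise, arms with gap at most $\delta_0$ contribute at most $T\delta_0$. The others contribute at most $C_qL_T(K\sigma^q\delta_0^{1-q}+\sum_k\Delta_k)$. Take $\delta_0=\sigma(KL_T/T)^{1/q}$ and enlarge $C_q$. ∎

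### B.5 Proof of Theorem 6

Let $H^2(\Delta)=\int(\sqrt{f(x)}-\sqrt{f(x-\Delta)})^2dx\le2$. This is nondecreasing in $\Delta\ge0$. Indeed, the superlevel sets of $\sqrt f$ are centered intervals, and the overlap of two such intervals can only decrease as one is shifted away.

**Step One: few intervals suffice.** We group the likelihood ratio into dyadic levels, as in Pensia et al. (2024) and Compton and Valiant (2025). Take $\theta=\mu_k+\delta$ with $\delta>0$. For $r>0$, put $f_\pm(r)=f(r\pm\delta)$, so that $P_k(\theta\pm I)=\int_If_\pm$.

By symmetry and log-concavity, $f_+\le f_-$, and
$$w=\frac{f_--f_+}{f_-+f_+}\in[0,1]$$
is nondecreasing on the interval $\{f_->0\}$. Let $\pi$ be the probability measure on $(0,\infty)$ with density $f_-+f_+$. Then
$$H^2(2\delta)=2\int_0^\infty\big(\sqrt{f_-}-\sqrt{f_+}\big)^2dr\le2\int w^2d\pi .$$

The sets $I_j=\{2^{-j}<w\le2^{1-j}\}$, $1\le j\le m$, are disjoint intervals. By Lemma 3, each one with positive mass contributes at least
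$$\frac{(\int_{I_j}w\,d\pi)^2}{2\pi(I_j)}\ge\frac18\int_{I_j}w^2d\pi .$$
Outside these intervals, $w^2\le4^{-m}$. So $J_m(P_k,\theta)\ge H^2(2\delta)/32$ whenever $4^{-m}\le H^2(2\delta)/4$.

If $H^2(\Delta_k)\ge1/T$, apply Theorem 2 with $\nu=\mu_k+\Delta_k/2$ and $m=\lceil\log_4(4T)\rceil$. Otherwise use $N_k(T)\le T$. In both cases, for an absolute constant $C'$,
$$\mathbb EN_k(T)\le C'L_T^2/H^2(\Delta_k).\tag{8}$$

**Step Two: a lower bound with known noise.** Fix $\Delta\in(0,W]$ and any policy. In the base instance, arm 1 has location $\Delta/2$ and all other arms have location 0. In instance $j\ge2$, the location of arm $j$ is raised to $\Delta$. Let
$$n=\min\big\{\lfloor1/(16H^2(\Delta))\rfloor,\ \lfloor T/2\rfloor\big\}.$$
The event $\{N_j(T)\le n\}$ depends on only the first $n$ rewards of arm $j$. Its probabilities in the base instance and in instance $j$ thus differ by at most $\sqrt{nH^2(\Delta)}\le1/4$.

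If this event has base probability at most $1/2$ for every $j\ge2$, the base regret is at least $\Delta(K-1)(n+1)/4$. Otherwise, for some $j$, it has probability at least $1/4$ in instance $j$, where the regret is then at least $\Delta T/16$. Writing $R^*=R_T^*(f,W)$, we obtain
$$R^*\ge\Delta\min\Big\{\frac K{128H^2(\Delta)},\ \frac T{16}\Big\}.$$

**Step Three: comparison.** By Step Two, every suboptimal arm satisfies $\Delta_k\le16R^*/T$ or $\Delta_k/H^2(\Delta_k)\le128R^*/K$. Arms of the first kind contribute at most $16R^*$ to the regret. By (8), the others contribute at most $128C'L_T^2R^*$. ∎

## C Proofs of Main Lemmas

### C.1 Proof of Lemma 1

Put $\eta^2=20\log(n+1)/n$. Let $\mathcal G_n$ be the event that $|P(A)^{1/2}-\widehat P_n(A)^{1/2}|\le\eta$ for every interval $A\subset\mathbb R$.

Intervals select at most $2n^2+n+1\le2(n+1)^2$ subsets of $2n$ points. Also $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$. Lemma 4 therefore gives
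$$\mathbb P(\mathcal G_n^c)\le16(n+1)^2e^{-n\eta^2/4}=16(n+1)^{-3}.$$

On $\mathcal G_n$, Lemma 3 gives $h(P(A),\widehat P_n(A))\le2\eta^2$ for all intervals $A$. By (9) below, for all $m$ and $\theta$,
$$\sqrt{nJ_m(P,\theta)}\le\sqrt{nJ_m(\widehat P_n,\theta)}+\sqrt{160\,m\log(n+1)}.$$
If $S_n(\theta)\le x$, then $nJ_m(\widehat P_n,\theta)\le x+5m\log(n+1)$. The claim follows from $\sqrt5+\sqrt{160}<15$. ∎

### C.2 Proof of Lemma 2

**Step One: local approximation.** Data processing gives $J_m\le J$. Fix $\theta_0$, and take a countable dense set of radii $r>0$ such that neither of $\theta_0\pm r$ is an atom. Finitely many of them, $r_1<\dots<r_m$, define a partition of $\mathbb R$ into $\{\theta_0\}$ and the sets $\theta_0\pm I$, where $I$ ranges over
$$(0,r_1],\ (r_1,r_2],\ \dots,\ (r_m,\infty).$$
On this partition, the divergence defining $J(P,\theta_0)$ equals $\sum_Ih(P(\theta_0+I),P(\theta_0-I))$.

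As radii are added, the partitions increase and generate the Borel sets, so these divergences converge to $J(P,\theta_0)$. The term for $(0,r_1]$ is at most $P(0<|X-\theta_0|\le r_1)$, which tends to zero. The remaining sum is continuous in the center at $\theta_0$, because its endpoints are not atoms.

Hence $J_m\uparrow J$. Moreover, for each $c<J(P,\theta_0)$ there is an $m$ with $J_m(P,\cdot)>c$ on a neighborhood of $\theta_0$. The same holds at $\theta_0=+\infty$ if we set $J(P,+\infty)=\log2$, by taking $I=(0,\infty)$.

**Step Two: compactness.** Finitely many of these neighborhoods cover $[\mu,+\infty]$, and their union contains $(\nu,+\infty]$ for some $\nu<\mu$. Taking the largest of the corresponding $m$ proves part 2. If $P$ is not symmetric about any $\theta_0\ge\mu$, every $J(P,\theta_0)$ is positive. The same covering argument, with level $J(P,\theta_0)/2$ at $\theta_0$, proves part 1.

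**Step Three: separating the atoms.** Extend $J$ and $J_m$ to finite measures by homogeneity. Write $P=P_a+P_d$, where $P_a$ has a density and $P_d$ is atomic with mass $w$.

Taking suprema in (9) shows that $J$ is continuous in total variation. Translation is continuous in $L^1$, so $J(P_a,\cdot)$ is continuous. Subadditivity of $h$ gives $J(P,\theta)\le J(P_a,\theta)+w\log2$. Letting $\theta\downarrow\mu$,
$$D(P,\mu)\le c^*:=J(P_a,\mu)+w\log2 .$$

Fix $\eta>0$. By Step One, some family $\mathcal I$ satisfies $h_{\mathcal I}(P_a,\theta)\ge J(P_a,\mu)-\eta$ for all $\theta$ near $\mu$. Choose a finite set $F$ of atoms with mass at least $w-\eta$, and put $P'=P_a+P|_F$.

For small $\delta>0$, the interval $(\mu,\mu+\delta)$ contains no average $(x+x')/2$ with $x,x'\in F$. For $\theta$ in this interval, the radii $|x-\theta|$, $x\in F$, are positive and distinct. Remove these radii from the members of $\mathcal I$, splitting intervals where needed, and add each radius as a singleton. The resulting family $\mathcal I_\theta$ has at most $m=|\mathcal I|+2|F|$ members.

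Under $P'$, the singleton for $x$ contributes $P(\{x\})\log2$. The other members carry no atoms of $P'$, and by subadditivity they contribute at least $h_{\mathcal I}(P_a,\theta)$. So $h_{\mathcal I_\theta}(P',\theta)\ge c^*-2\eta$. Since $P-P'$ has mass at most $\eta$, (9) gives
$$\sqrt{J_m(P,\theta)}\ge\sqrt{(c^*-2\eta)_+}-2\sqrt\eta\qquad\text{for }\mu<\theta<\mu+\delta .$$
For $c<D(P,\mu)$ and small $\eta$, this yields $J_m\ge c$ on $(\mu,\mu+\delta)$. Finally, $D^-(P,\mu+\delta)\ge D(P,\mu)>c$, so part 2 handles $[\mu+\delta,\infty)$. This proves part 3. ∎

## D Supporting Lemmas

**Lemma 3.** *The function $h$ is homogeneous of degree one and subadditive. It satisfies $h(a,b)\le(a+b)\log2$, with equality if $ab=0$. For $a+b>0$,*
$$\frac{(a-b)^2}{2(a+b)}\le h(a,b)\le\min\big\{|a-b|,\ 2(\sqrt a-\sqrt b)^2\big\}.$$
*For finite measures $P,P'$, let $\|P-P'\|$ be the total mass of $|P-P'|$. Then*
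$$\Big|\sqrt{h_{\mathcal I}(P,\theta)}-\sqrt{h_{\mathcal I}(P',\theta)}\Big|\le\sum_\pm\Big(\sum_{I\in\mathcal I}h\big(P(\theta\pm I),P'(\theta\pm I)\big)\Big)^{1/2}\le2\|P-P'\|^{1/2}.\tag{9}$$

*Proof.* We have $h(a,b)=(a+b)\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac a{a+b})\,\|\,\mathrm{Ber}(\tfrac12)\big)$. This gives homogeneity and the bound $(a+b)\log2$. The log-sum inequality gives subadditivity, and Pinsker's inequality gives the lower bound. Bounding KL by $\chi^2$ gives $h\le(a-b)^2/(a+b)$, which implies the displayed upper bound.

Integration by parts and Frullani's formula show that
$$h(a,b)=\frac12\int_0^\infty\frac{(e^{-sa}-e^{-sb})^2}{s^2}\,ds .$$
Hence $\sqrt h$ satisfies the triangle inequality, as shown by Endres and Schindelin (2003). Apply it to each interval and use Minkowski's inequality to obtain the first part of (9). The second part follows from $h(a,b)\le|a-b|$. ∎

**Lemma 4 (Vapnik–Chervonenkis relative deviations; Boucheron et al., 2005, Theorem 5.1).** *Suppose a class $\mathcal A$ of sets selects at most $s$ subsets of any $2n$ points. For $\eta>0$, with $0/0=0$, each of the events*
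$$\sup_{A\in\mathcal A}\frac{P(A)-\widehat P_n(A)}{\sqrt{P(A)}}>\eta,\qquad\sup_{A\in\mathcal A}\frac{\widehat P_n(A)-P(A)}{\sqrt{\widehat P_n(A)}}>\eta$$
*has probability at most $4s\,e^{-n\eta^2/4}$.*
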